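# A Short Proof of a Local Convergence Theorem for the Gauss–Newton Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Argyros and Hilout [1] gave a convergence ball and error estimates for the Gauss–Newton method, for problems with small residual whose derivative has full rank at the solution and satisfies radius and center–Lipschitz conditions with average. We prove their theorem from the normal equations and an identity for two vectors, without the perturbation theory of generalized inverses. The proof also lowers the factor $\sqrt2$ in the residual term to $1$, which is best possible in the error estimate. The printed statement in [1] needs two corrections, concerning one misprinted constant and the boundary of the ball. Examples show that both are necessary.

**AMS (MOS) Subject Classification Codes:** 65F20, 65H10, 49M15

**Key Words:** Gauss–Newton Method, Convergence Ball, Lipschitz Conditions with Average, Inversion in a Sphere.

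## 1. Introduction

Let $F:\mathbb R^n\to\mathbb R^m$, $m\ge n$, be continuously differentiable. This note concerns the computation of a point $x^\star$ satisfying

$$F'(x)^T F(x)=0. \tag{1.1}$$

Every solution of the least squares problem

$$\min_{x\in\mathbb R^n}\ \tfrac12\|F(x)\|^2 \tag{1.2}$$

is such a point. Vector norms are Euclidean and matrix norms are spectral. For an $m\times n$ matrix $A$ of rank $n$, write $A^+=(A^TA)^{-1}A^T$. The Gauss–Newton method is

$$x_{k+1}=x_k-F'(x_k)^+F(x_k)\qquad(k\ge0). \tag{1.3}$$

Li, Zhang and Jin [5] found an explicit convergence ball for (1.3) under Wang's Lipschitz conditions with average [7]. Argyros and Hilout [1, Theorem 6] enlarged it by allowing different averages in the radius and center conditions. Ferreira, Gonçalves and Oliveira [3] reorganized the theory for a single average around a majorant function, and Salzo and Villa [6] treated a proximal variant.

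The papers [1], [3] and [6] all quote Wedin's bound [8]: if $A$ and $B$ have rank $n$ and $\theta=\|A^+\|\,\|B-A\|<1$, then

$$\|B^+-A^+\|\le\frac{\sqrt2\,\|A^+\|\,\theta}{1-\theta}. \tag{1.4}$$

In [1] and [3], this bound carries the main difficulty, which is to control the effect of the residual $F(x^\star)$. The textbook argument [2, Theorem 10.2.1] avoids (1.4), but does not give the same ball.

Our observation is that only two vectors need to be compared: the images of the new error under $F'(x_k)$ and under $F'(x^\star)$. Inverting both in the unit sphere gives the required estimate in one line. This has the following advantages:

1. The proof is short and complete. Neither (1.4) nor any result on singular values or pairs of projectors is used.
2. The monotonicity lemma quoted in [1] is replaced by a change of variable.
3. The factor $\sqrt2$ becomes $1$. When $F(x^\star)\ne0$, this weakens the condition on the radius and improves the error estimates.

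Section 2 contains the only lemma. Section 3 proves the theorem and compares it with the printed statement in [1]. Section 4 gives examples.

## 2. Preliminaries

As in [1], $U(x^\star,r)$ is the closed ball with center $x^\star$ and radius $r$. Put $s(x)=\|x-x^\star\|$ and $x_\tau=x^\star+\tau(x-x^\star)$. Let $r_0>0$, and let $L$ and $L_0$ be positive non-decreasing functions on $[0,r_0]$. The following conditions come from [7].

**Definition 1.** The *radius Lipschitz condition with $L$ average* for $F'$ is

$$\|F'(x)-F'(x_\tau)\|\le\int_{\tau s(x)}^{s(x)}L(t)\,dt\qquad(x\in U(x^\star,r_0),\ 0\le\tau\le1). \tag{2.1}$$

**Definition 2.** The *center–Lipschitz condition with $L_0$ average* for $F'$ is

$$\|F'(x)-F'(x^\star)\|\le\int_0^{s(x)}L_0(t)\,dt\qquad(x\in U(x^\star,r_0)). \tag{2.2}$$

We use the classical distance formula for inversion, familiar from the proof of Ptolemy's inequality. For nonzero vectors $u$ and $w$,

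$$\left\|\frac{u}{\|u\|^2}-\frac{w}{\|w\|^2}\right\|=\frac{\|u-w\|}{\|u\|\,\|w\|}, \tag{2.3}$$

as one sees by squaring both sides and expanding.

**Lemma 3.** *Let $A,B\in\mathbb R^{m\times n}$, with $A$ of rank $n$. Put $b=\|A^+\|$, and suppose $b\|B-A\|\le\theta<1$. Then $B$ has rank $n$, and for all $y,z\in\mathbb R^m$ with $A^Ty=0$,*

$$\|B^+(z-y)\|\le\frac{b\,(\|z\|+\theta\|y\|)}{1-\theta}. \tag{2.4}$$

*Proof.* For $v\in\mathbb R^n$, put $w=Av$ and $u=Bv$. Since $v=A^+w$, we have $\|v\|\le b\|w\|$. Hence

$$\|u-w\|\le\theta\|w\|,\qquad\text{and so}\qquad \|v\|\le b\|w\|\le\frac{b\,\|u\|}{1-\theta}. \tag{2.5}$$

In particular, $B$ is injective.

Now take $v=B^+(z-y)$. We may assume $v\ne0$, so that $u,w\ne0$. Multiplying $B^TBv=B^T(z-y)$ by $v^T$ gives $\|u\|^2=\langle u,z-y\rangle$. Since $\langle w,y\rangle=0$, the Cauchy–Schwarz inequality, (2.3) and (2.5) give

$$1=\frac{\langle u,z\rangle}{\|u\|^2}-\left\langle\frac{u}{\|u\|^2}-\frac{w}{\|w\|^2},\,y\right\rangle\le\frac{\|z\|+\theta\|y\|}{\|u\|}.$$

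Thus $\|u\|\le\|z\|+\theta\|y\|$, and (2.4) follows from (2.5). □

We do not claim inequality (2.4) as new. In substance it belongs to Wedin's perturbation theory for linear least squares [8]; see also [4, Chapter 20]. The usual derivation relies on the equality $\|P(I-Q)\|=\|Q(I-P)\|$ for orthogonal projectors of equal rank. Our contribution is the direct proof above and its use in place of (1.4).

## 3. Local convergence of method (1.3)

We state the theorem with a parameter $\kappa\ge1$. The choice $\kappa=\sqrt2$ gives the theorem of [1], and $\kappa=1$ gives the improvement.

**Theorem 4.** *Let $F$ be continuously differentiable on $U(x^\star,r_0)$, where $x^\star$ satisfies (1.1) and $F'(x^\star)$ has rank $n$. Suppose (2.1) and (2.2) hold. Fix $\kappa\ge1$, and put*

$$b=\|F'(x^\star)^+\|,\qquad c=\|F(x^\star)\|,\qquad\theta(p)=b\int_0^pL_0(t)\,dt,$$

$$h_\kappa(p)=b\left(\int_0^pL(t)\,t\,dt+(\kappa bc+p)\int_0^pL_0(t)\,dt\right)-p. \tag{3.1}$$

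*Suppose $h_\kappa(r)\le0$ for some $r\in(0,r_0]$. Then $\theta(r)<1$, so for $0<p\le r$ we may define*

$$\alpha(p)=\frac{b\int_0^pL(t)\,t\,dt}{(1-\theta(p))\,p^2},\qquad \beta(p)=\frac{\kappa b^2c\int_0^pL_0(t)\,dt}{(1-\theta(p))\,p},\qquad q(p)=\alpha(p)\,p+\beta(p). \tag{3.2}$$

*Let $x_0\in U(x^\star,r)$, $x_0\ne x^\star$, and put $s_0=s(x_0)$, $q_0=q(s_0)$. Then the iterates (1.3) are well defined and lie in $U(x^\star,r)$, and for $k\ge1$,*

$$\|x_k-x^\star\|\le\alpha(s_0)\|x_{k-1}-x^\star\|^2+\beta(s_0)\|x_{k-1}-x^\star\|\le q_0^k\,\|x_0-x^\star\|. \tag{3.3}$$

*If $s_0<r$, then $0<q_0<1$ and $x_k\to x^\star$. If $\kappa>1$ and $c>0$, then $x_k\to x^\star$ also when $s_0=r$.*

*Proof.* The inequality $h_\kappa(r)\le0$ gives $r\theta(r)<r$, so $\theta<1$ on $[0,r]$. Substituting $t=\tau p$ in (3.2), we get

$$\alpha(p)=\frac{b\int_0^1\tau L(\tau p)\,d\tau}{1-\theta(p)},\qquad \beta(p)=\frac{\kappa b^2c\int_0^1L_0(\tau p)\,d\tau}{1-\theta(p)}.$$

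Thus $\alpha>0$ and $\beta\ge0$ are non-decreasing, and $q$ is strictly increasing. Also $q(r)\le1$, because $h_\kappa(r)=r(1-\theta(r))(q(r)-1)$. Hence $0<q_0\le1$, and $q_0<1$ if $s_0<r$.

Let $x$ satisfy $0<s:=s(x)\le s_0$, and put

$$z=F'(x)(x-x^\star)-F(x)+F(x^\star)=\int_0^1\big(F'(x)-F'(x_\tau)\big)(x-x^\star)\,d\tau.$$

By (2.1) and a change in the order of integration,

$$\|z\|\le s\int_0^1\!\!\int_{\tau s}^sL(t)\,dt\,d\tau=\int_0^sL(t)\,t\,dt. \tag{3.4}$$

By (2.2) and (1.1), Lemma 3 applies with $A=F'(x^\star)$, $B=F'(x)$, $y=F(x^\star)$ and $\theta=\theta(s)$. So $x_+=x-B^+F(x)$ is defined, $x_+-x^\star=B^+(z-y)$, and

$$\|x_+-x^\star\|\le\frac{b\,(\|z\|+\theta(s)c)}{1-\theta(s)}\le\alpha(s)s^2+\frac{\beta(s)}{\kappa}\,s\le\alpha(s_0)s^2+\beta(s_0)s\le q_0s. \tag{3.5}$$

If $x=x^\star$, then $x_+=x^\star$ by (1.1). The iteration therefore maps $U(x^\star,s_0)$ into itself, and (3.3) follows from (3.5) by induction. This gives convergence when $s_0<r$.

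Finally, if $\kappa>1$ and $c>0$, then (3.5) shows that each step multiplies the error by at most $\alpha(s_0)s_0+\beta(s_0)/\kappa<q_0\le1$. This gives convergence also when $s_0=r$. □

**Remark 5.** Take $\kappa=\sqrt2$. Then $h_\kappa$ is the function $h_0$ of [1]. The radius in [1] is its least positive zero (the zero at the origin leaves no admissible $x_0$), so the hypotheses of [1, Theorem 6] imply ours. The ratio is written both $q$ and $q_0$ there. Theorem 4 gives every conclusion of that theorem, except at the following two places, where the printed statement is false.

(a) Formula (3.5) of [1] has $L$ in the numerator of $\beta$, whereas the estimates (3.14) and (3.16) and Section 4 of [1] have $L_0$, as we do. Since $L_0\le L$ in [1], our estimates (3.3) imply those with the printed constant. With that constant, however, the assertion $q_0<1$ can fail (Example 1).

(b) The ball in [1] is defined to be closed. If $s_0=r$ and $h_0(r)=0$, then $q_0=1$, so the assertion $q_0<1$ requires $s_0<r$. For $s_0=r$, Theorem 4 still gives existence of the iterates, invariance of the ball and (3.3), and it gives convergence if $c>0$. If $c=0$, convergence from the boundary can fail (Example 2).

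The same proof covers the companion result [1, Theorem 8], which assumes only the center condition. Remark 5(b) applies to its assertion that the ratio is less than $1$.

**Theorem 6.** *Theorem 4 holds without assumption (2.1) if $\int_0^pL(t)\,t\,dt$ is replaced by $\int_0^p(2p-t)L_0(t)\,dt$ in (3.1) and (3.2).*

*Proof.* Only two properties of the replaced integral were used. It bounds $\|z\|$ when $p=s$, and its quotient by $p^2$ is positive and non-decreasing. Applying (2.2) at $x$ and at $x_\tau$ gives

$$\|z\|\le s\int_0^1\left(\int_0^sL_0(t)\,dt+\int_0^{\tau s}L_0(t)\,dt\right)d\tau=\int_0^s(2s-t)L_0(t)\,dt.$$

The new quotient is $\int_0^1(2-\tau)L_0(\tau p)\,d\tau$, which is positive and non-decreasing in $p$. □

**Remark 7.** The bounds on $\|z\|$ and the induction are standard; see [1] and [6, Proposition 1]. A similar passage to an integral over $[0,1]$ is used to prove monotonicity in [3, Proposition 10].

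The obvious elementary substitute for Lemma 3 is too weak. Writing $B^+y=(B^TB)^{-1}(B-A)^Ty$ and taking norms gives only $\|B^+y\|\le b\theta c/(1-\theta)^2$. For $c>0$ and $\theta>1-1/\sqrt2$, this exceeds the bound $\sqrt2\,b\theta c/(1-\theta)$ needed for the theorem of [1]. Identity (2.3) removes the extra factor $1/(1-\theta)$.

## 4. Applications

Let $L$ and $L_0$ be constant, with $\kappa b^2cL_0<1$. The positive zero of $h_\kappa$ and the ratio in (3.3) are

$$r_\kappa=\frac{2(1-\kappa b^2cL_0)}{b\,(2L_0+L)},\qquad q_0=\frac{b\,(Ls_0+2\kappa bcL_0)}{2(1-bL_0s_0)}. \tag{4.1}$$

Theorem 4 applies with $r=\min\{r_\kappa,r_0\}$. Taking $\kappa=1$ weakens the condition $\sqrt2\,b^2cL_0<1$ of [1] to $b^2cL_0<1$, and $r_1>r_{\sqrt2}$ when $c>0$. This is consistent with the example used for optimality of the radius in [3, Lemma 16], which has $c=0$.

Our first example is of the usual kind for illustrating the effect of the residual; compare [2, Section 10.2].

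**Example 1.** Let $n=1$, $m=2$, $c>0$, and

$$F(x)=\left(x,\ c+\tfrac12x^2\right)^T.$$

Then $x^\star=0$ solves (1.2), $b=1$, and we may take $L=L_0=1$ on any ball. One step of (1.3) is

$$x_+=\frac{\tfrac12x^2-c}{1+x^2}\;x.$$

As $x_0\to0$, we have $|x_1|/|x_0|\to c$, while $q_0\to\kappa c$. Taking $c=1/2$, we see that (3.3) would be false for every $\kappa<1$. So $\kappa=1$ is best possible.

If $1/\sqrt2\le c<1$, then $h_{\sqrt2}$ has no positive zero and the theorem of [1] does not apply. Theorem 4 with $\kappa=1$ gives convergence for $|x_0|<2(1-c)/3$.

For Remark 5(a), take $c=1/2$ and the admissible averages $L_0=1$, $L=2$. The hypotheses of [1, Theorem 6] hold with $r=(2-\sqrt2)/4$. The printed constant $\beta$ is then $\sqrt2/(1-s_0)>1$, so the printed $q_0$ exceeds $1$.

The second example is the known two-cycle for Newton's method; compare [3, Lemma 16].

**Example 2.** Let $m=n=1$ and $F(x)=x-\tfrac12x|x|$, so that $F'(x)=1-|x|$. With $x^\star=0$, we have $b=1$, $c=0$, $L=L_0=1$ and $r_\kappa=2/3$. Since $F(\pm2/3)=\pm4/9$ and $F'(\pm2/3)=1/3$, the starting point $x_0=2/3$ gives

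$$x_k=(-1)^k\,\tfrac23\qquad(k\ge0).$$

Thus convergence cannot be asserted on the boundary of the ball when $c=0$.
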